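# Exact Kernel SVM by Repeated Refinement of Nyström Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Nyström landmarks are needed to recover the dual solution of a kernel SVM with $s$ support vectors. Li, Yang, Zhang and Jin (2016) gave an error bound for a sparse-regularized Nyström dual. It asks for more than $ks$ landmarks, multiplied by a coherence factor, where the $(k+1)$-th eigenvalue of the kernel matrix must lie below the curvature of the dual problem. We show that repeatedly sampling landmarks from such dual solutions recovers the optimal solution exactly, with $O(k\log 2k+s+s\varkappa)$ landmarks in expectation. Here $\varkappa$ is the ratio of that eigenvalue to the curvature, and it may be arbitrarily large. The count does not depend on the coherence, the number of examples, the leading eigenvalues or the smallest nonzero dual variable. We also prove that every algorithm needs $\Omega(k+s+s\varkappa)$ kernel columns in the worst case, and that columns chosen without the labels can leave a fixed error even when a quarter of them are read.

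---

The Nyström method (Williams and Seeger, 2001) replaces an $n\times n$ kernel matrix by an approximation built from the columns of a few landmark points. For an SVM the support vectors are ideal landmarks, since the optimal classifier lies in their span, but they are unknown before training. Hsieh et al. (2014) and Li et al. (2016) therefore compute an approximate dual solution first and use it to select better landmarks.

The main theorem of Li et al. (2016) bounds the error of this first solution. Its number of landmarks grows with the product of a rank parameter, the sparsity and a coherence measure. Its error bound stays positive unless the landmarks already span the support vectors, and it does not cover the refinement step.

In this paper we repeat the refinement while decreasing the sparsity-inducing penalty. A support vector that has become a landmark is represented exactly and needs no further sampling. We show that the cost of all rounds can then be charged to the $s$ support vectors, however many rounds there are.

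Our contributions are (i) a refinement procedure that returns the exact dual solution, with a number of landmarks that is additive in the rank parameter and the sparsity and free of coherence; and (ii) lower bounds showing that this number is optimal up to a logarithm in the rank term, and that the labels must be used to attain it.

## Related Work

We review landmark selection, dual recovery and sparse optimization.

Ridge leverage score sampling removes coherence from Nyström error bounds (Alaoui and Mahoney, 2015; Musco and Musco, 2017), and Della Vecchia et al. (2024) derive from it risk bounds for convex losses, including the hinge loss. Pivoted Cholesky (Fine and Scheinberg, 2001; Gilles, 2026) and maximal-volume selection (see Ullrich, 2026) control the entrywise error. These rules ignore the labels, so Theorem 2(b) below applies to all of them. We use pivoted Cholesky only as a starting point.

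Yang et al. (2015) introduced the sparse-regularized dual for random projections, with an error of order $m^{-1/2}$ in the reduced dimension $m$. Lacotte and Pilanci (2022) obtain spectral recovery bounds for adaptive sketches, and linear convergence for smooth losses when the regularization dominates the sketching residual. Their sketches and gradients use the whole data matrix.

Among exact methods, Balcázar et al. (2001) train an SVM by random sampling, with a cost governed by the combinatorial dimension of the problem, which can far exceed $s$. Zhang (2011) shows that orthogonal matching pursuit finds an $s$-sparse unconstrained minimizer in a number of steps independent of the accuracy. The idea of charging work to newly found coordinates of the support appears in that analysis.

We borrow several other ideas. Geometrically decreasing penalties are standard in homotopy methods (Xiao and Zhang, 2013). Our inner loop combines stochastic subgradient steps as in Pegasos (Shalev-Shwartz et al., 2007) with Maurey's sampling argument (Pisier, 1981). That sign constraints can act as an $\ell_1$ penalty was observed by Meinshausen (2013) and Slawski and Hein (2013).

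## The Problem and Proposed Algorithm

### Preliminaries and Motivation

Let $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, be the training data, $\kappa$ a kernel, $K$ the kernel matrix and $\lambda>0$ the regularization parameter. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K/n$, with $\lambda_j=0$ for $j>n$. Put $z_i=y_i\kappa(\mathbf x_i,\cdot)/\sqrt{\lambda n}$ and let $Q$ be the Gram matrix of the $z_i$. Its eigenvalues are $\lambda_j/\lambda$. After absorbing signs into the variables, the SVM dual is

$$\alpha_*\in\arg\min_{\alpha\in\Omega}F(\alpha),\qquad F(\alpha)=\frac\mu2\|\alpha\|_2^2-\mathbf 1^\top\alpha+\frac12\alpha^\top Q\alpha. \tag{1}$$

For the hinge loss, $\Omega=[0,1]^n$ and $\mu=0$. For the squared hinge loss, $\Omega=[0,\infty)^n$ and $\mu=1/2$. Let $\mathcal S$ be the support of $\alpha_*$ and $s=|\mathcal S|$. Since $\nabla F(0)=-\mathbf 1$, we have $s\ge1$.

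For landmarks $\mathcal L\subseteq[n]$, let $P$ be the projection onto $\mathrm{span}\{z_i:i\in\mathcal L\}$. Write $\xi_i=z_i-Pz_i$ and $\Xi\alpha=\sum_i\alpha_i\xi_i$, and let $R$ be the Gram matrix of the $\xi_i$. Replacing $K$ by its Nyström approximation $\widehat K$ replaces $F$ by

$$\widehat F(\alpha)=F(\alpha)-\tfrac12\|\Xi\alpha\|^2 .$$

This convex function is determined by the columns in $\mathcal L$. Li et al. (2016) solve

$$\widetilde\alpha\in\arg\min_{\alpha\in\Omega}\widehat F(\alpha)+\tau\|\alpha\|_1 \tag{2}$$

with $m$ landmarks. Their Theorem 1 assumes

$$\lambda\mu+2\gamma(16s)\ge\Big(6+\frac{64s}m\Big)\lambda_{k+1},\qquad m\ge8k\tau_k\Big(16s\log d+\log\frac k\delta\Big), \tag{3}$$

where $\gamma(16s)$ is a restricted eigenvalue of $K/n$ and $\tau_k\ge1$ is a coherence measure. For $\tau\ge2\sum_i[\alpha_*]_i\|R_{*i}\|_\infty$, it states that with probability $1-\delta$

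$$\|\widetilde\alpha-\alpha_*\|_2\le\frac{1.5\lambda\sqrt s\,\tau}{\lambda\mu+2\gamma(16s)-(6+64s/m)\lambda_{k+1}}. \tag{4}$$

The conditions (3) serve to make $\widehat K$ inherit the restricted eigenvalue of $K$. Our analysis uses only the curvature of $F$, so it does not need them. The threshold on $\tau$ comes entirely from support vectors that are not landmarks. This suggests lowering the penalty while those points are being found.

### A Repeatedly Refined Nyström Based Kernel SVM

The only input besides the problem is an initial landmark set $\mathcal L_0$, which may be empty. Let $r_i$ be the distance from $z_i$ to the span of these landmarks. It is computed from their columns and the diagonal of $K$. If all $r_i$ vanish, then $\widehat K=K$ and we solve (1) directly. Otherwise set

$$\theta_0=2n\max_ir_i,\qquad\theta_j=(5/6)^j\theta_0 .$$

Stage $j=0,1,\dots$ uses $\theta=\theta_j$ and the objects $\widehat F,\xi_i,\Xi$ defined by $\mathcal L_j$. Let $w_i=r_i$ for $i\notin\mathcal L_j$ and $w_i=0$ otherwise, so that $\|\xi_i\|\le w_i$. Start with $G=0$ and $\sigma=1$, and repeat the following until $\sigma=2$.

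1. **Solve.** With $v=G/\sigma$, compute
$$\alpha\in\arg\min_{\alpha'\in\Omega}\ \widehat F(\alpha')+\langle v,\Xi\alpha'\rangle+2\theta\,w^\top\alpha', \tag{5}$$
and put $A=w^\top\alpha$.
2. **Test.** If $\sigma=1$, $A=0$ and $\alpha$ satisfies the optimality conditions of (1), return $\alpha$.
3. **Sample.** Let $\epsilon=\min\{2-\sigma,\ \theta/(2A+\|v\|)\}$, with $\theta/0=\infty$. Draw at most one index, choosing $i$ with probability $p_i=\epsilon w_i\alpha_i/\theta$. If $i$ is drawn, read column $i$ of $K$ and add $\theta\xi_i/w_i$ to $G$. In either case add $\epsilon$ to $\sigma$.

At the end of the stage, $\mathcal L_{j+1}$ is $\mathcal L_j$ together with the drawn indices.

The probabilities sum to $\epsilon A/\theta\le1/2$. Problem (5) is the dual of a linear SVM on the Nyström features in which example $i$ has margin $1-2\theta w_i-\langle v,\xi_i\rangle$. These margins and $\|v\|$ depend only on columns already read. The test needs no new column either, because $A=0$ implies $\Xi\alpha=0$ and hence $\nabla F(\alpha)=\nabla\widehat F(\alpha)$. Thus every column read is that of a landmark. We assume that (5) is solved exactly, with ties broken by a fixed rule.

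### A Theoretical Analysis

We bound the cost of one stage, sum over the stages, and state the main theorem at the end. The lemmas and Proposition 1 are proved in the supplement. Define

$$\gamma=\min\Big\{\frac{u^\top Ku}{n\|u\|_2^2}:\ u\ne0,\ \|u_{\mathcal S^c}\|_1\le\|u_{\mathcal S}\|_1\Big\},\qquad\rho=\mu+\frac\gamma\lambda .$$

Our only assumption is $\rho>0$. It always holds for the squared hinge loss.

The number $\gamma$ is a restricted eigenvalue on a cone, as in Bickel et al. (2009). Li et al. (2016) apply their condition on the larger cone $\|u_{\mathcal S^c}\|_1\le3\|u_{\mathcal S}\|_1$. We read their $\gamma(16s)$ as a lower bound on that cone, so that $\gamma\ge\gamma(16s)$. Their displayed definition mentions only sparse vectors, but the supplement shows that (4) can fail under that reading.

The first lemma extends the curvature from the cone to all of $\Omega$.

**Lemma 1.** *Let $H=Q+\mu I$. For every $\alpha\in\Omega$ and $\Delta=\alpha-\alpha_*$,*

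$$F(\alpha)-F(\alpha_*)\ge\tfrac12\Delta^\top H\Delta\ge\tfrac\rho4\|\Delta\|_2^2 .$$

*In particular $\alpha_*$ is unique. Moreover, $\|\alpha_*\|_1\le2n$.*

This already gives a bound of the form (4) without either condition in (3), provided the column norms in the threshold on $\tau$ are replaced by their maximum.

**Proposition 1.** *For any landmarks and any $\tau\ge2\|\alpha_*\|_1\max_i\|R_{*i}\|_\infty$, every solution of (2) satisfies $\|\widetilde\alpha-\alpha_*\|_2\le8\lambda\sqrt s\,\tau/(\lambda\mu+\gamma)$.*

We now turn to exact recovery. For the analysis, let the stages continue forever, ignoring the test. The actual run is an initial segment of this process. With the $\Xi$ and $w$ of stage $j$, put

$$g_j=\Xi\alpha_*,\qquad B_j=w^\top\alpha_*,\qquad\Psi_j=\frac{\|g_j\|^2}{2\theta_j^2}+\frac{2B_j}{\theta_j}.$$

By Lemma 1, $\|g_j\|\le B_j\le B_0\le\theta_0$. Let $N_j$ be the number of draws in stage $j$. Let $\bar\alpha_j$ be the average of the solutions of (5) in that stage, weighted by the step sizes $\epsilon$, which sum to one.

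**Lemma 2.** *Conditionally on the earlier stages, stage $j$ has at most $1+3\Psi_j$ steps in expectation, and*

$$\mathbb E\Big[\frac{\|g_{j+1}\|^2}{\theta_j^2}+N_j\Big]\le\Psi_j,\qquad\mathbb E\,\frac{\|\bar\alpha_j-\alpha_*\|_2^2}{\theta_j^2}\le\frac{28\Psi_j}\rho .$$

*If $B_j=0$, the first solution of the stage is $\alpha_*$ and passes the test.*

It remains to bound the sum of the $\Psi_j$. Fix $J$ and define the finite quantities

$$U=\mathbb E\sum_{j=0}^J\Psi_j,\qquad X=\sum_{j=0}^J\frac{B_j}{\theta_j},\qquad T=\sum_{i\in\mathcal S}r_i^2 .$$

Lemma 2 gives $\mathbb E\|g_{j+1}\|^2/(2\theta_{j+1}^2)\le\frac{18}{25}\mathbb E\Psi_j$. Hence

$$U\le\tfrac12+\tfrac{18}{25}U+2\,\mathbb EX. \tag{6}$$

We split $X$ among the support vectors. For $i\in\mathcal S$ with $r_i>0$, let $j_i$ be the largest $j\le J$ with $i\notin\mathcal L_j$. The contribution of $i$ to $X$ is a geometric sum,

$$\sum_{j\le j_i}\frac{r_i[\alpha_*]_i}{\theta_j}\le\frac{6r_i[\alpha_*]_i}{\theta_{j_i}} .$$

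The indices with $j_i=0$ together contribute at most $6B_0/\theta_0\le6$.

Every other index was missed throughout stage $j_i-1$. Let $\Lambda_i$ be the sum of the probabilities $p_i$ over all steps up to and including the first draw of $i$. Then $\mathbb E\Lambda_i=\Pr(i\text{ is ever drawn})\le1$. For $j=j_i-1$, the probabilities $p_i$ in stage $j$ sum to $r_i[\bar\alpha_j]_i/\theta_j$, and all of them are counted in $\Lambda_i$. Therefore

$$\frac{6r_i[\alpha_*]_i}{\theta_{j_i}}=\frac{36}5\cdot\frac{r_i[\alpha_*]_i}{\theta_j}\le\frac{36}5\Big(\Lambda_i+r_i\frac{|[\bar\alpha_j-\alpha_*]_i|}{\theta_j}\Big).$$

Summing over $i$ and applying the Cauchy–Schwarz inequality gives

$$X\le6+\frac{36}5\sum_{i\in\mathcal S}\Lambda_i+\frac{36}5\sqrt T\Big(\sum_{j<J}\frac{\|\bar\alpha_j-\alpha_*\|_2^2}{\theta_j^2}\Big)^{1/2}.$$

By Jensen's inequality and Lemma 2,

$$\mathbb EX\le6+\tfrac{36}5s+\tfrac{36}5\sqrt{28TU/\rho}.$$

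Substituting into (6) and using $s\ge1$, we obtain $U\le97s+273\sqrt{TU/\rho}$, and so $U\le194s+273^2T/\rho$. This does not depend on $J$. With $C=273^2$, which we have not optimized, monotone convergence yields

$$\mathbb E\sum_{j\ge0}N_j\le\mathbb E\sum_{j\ge0}\Psi_j\le CM,\qquad M=s+T/\rho . \tag{7}$$

Finally we show that the algorithm stops. If $B_0=0$, it stops after one solve. Otherwise let $a_{\min}$ be the smallest positive value of $r_i[\alpha_*]_i$, and let $J_*$ be the number of stages with $B_j>0$. These stages come first, because $B_j$ is nonincreasing, and each has $\Psi_j\ge(6/5)^ja_{\min}/\theta_0$. By (7), $J_*$ is almost surely finite, and Jensen's inequality gives

$$\mathbb EJ_*\le1+\log_{6/5}(CM\theta_0/a_{\min}).$$

By Lemma 2, the algorithm stops no later than the first step of stage $J_*$, after at most $1+\mathbb EJ_*+3CM$ solves in expectation. The test accepts only $\alpha_*$.

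To control $T$, we may choose $\mathcal L_0$ by greedy pivoting, which repeatedly adds the point farthest from the span of those already chosen. The next estimate follows from a determinant argument of the kind used by DeVore et al. (2013) and Gilles (2026).

**Lemma 3.** *For integers $k,l\ge1$, after $(l+1)k$ greedy pivots we have $\max_ir_i^2\le4k^{1/l}\lambda_{k+1}/\lambda$.*

With $l=\lceil\log_22k\rceil$ this gives $T\le8s\lambda_{k+1}/\lambda$. We have proved the main result.

**Theorem 1.** *Assume $\lambda\mu+\gamma>0$. Let $\widehat K_0$ be the Nyström approximation given by any initial set $\mathcal L_0$, and let*

$$M=s+\frac{\sum_{i\in\mathcal S}[K-\widehat K_0]_{ii}}{n(\lambda\mu+\gamma)} .$$

*With probability one the algorithm stops and returns $\alpha_*$ exactly. In expectation it adds at most $CM$ landmarks, where $C$ is a universal constant. It solves $O(M+\log(\theta_0/a_{\min}))$ problems of the form (5) in expectation, and only one if $B_0=0$.*

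*In particular, for any $k\ge1$, if $\mathcal L_0$ consists of $k(1+\lceil\log_22k\rceil)$ greedy pivots, the total number $m$ of kernel columns read satisfies*

$$\mathbb E\,m=O\Big(k\log2k+s+\frac{s\,\lambda_{k+1}}{\lambda\mu+\gamma}\Big). \tag{8}$$

**Remark.** Under the first condition in (3), the last term of (8) is at most $s/3$. So $O(k\log2k+s)$ landmarks give zero error, where (3) asks for order $k\tau_k(s\log d+\log(k/\delta))$ landmarks to give the error (4). When that condition fails, (8) still holds.

For a guarantee with probability $1-\delta$, make $\lceil\log_2(1/\delta)\rceil$ independent runs from the same $\mathcal L_0$, and abandon a run once it exceeds $2CM$ draws. By Markov's inequality, each run succeeds with probability at least $1/2$.

For unconstrained problems, the bound of Zhang (2011) is $O\big(s\frac{\rho_+(1)}{\rho_-}\log\frac{2\rho_+(s)}{\rho_-}\big)$. Here $\rho_+(\cdot)$ are upper sparse eigenvalues of the Hessian, and $\rho_-$ is its lower sparse eigenvalue at the size of the whole selected set. That bound grows with the leading part of the spectrum, while (8) is unaffected by the size of $\lambda_1,\dots,\lambda_k$. Even with $\mathcal L_0=\emptyset$, Theorem 1 gives $O(s+s\max_iQ_{ii}/\rho)$ landmarks, with no logarithm and in the presence of the constraints in (1).

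## Lower Bounds

We consider randomized algorithms that know $\lambda$ and the diagonal of $K$, read columns of $K$ adaptively, and have unlimited computation. Let $\mathcal C(k,s,\nu)$ be the class of squared hinge problems, of any size, with at most $s$ support vectors and $\lambda_{k+1}\le\nu\lambda$.

**Theorem 2.**

*(a) Let $k\ge0$, $s\ge2$ and $\nu>0$. Suppose an algorithm knows the labels, reads at most $m$ columns, and returns $\alpha_*$ with probability at least $3/4$ on every problem in $\mathcal C(k,s,\nu)$. Then $m\ge c(k+s+s\nu)$ for a universal $c>0$. For $\nu\ge3$, the same holds for the corresponding class of hinge problems with $\gamma\ge\lambda/2$.*

*(b) Let $n\ge4$ be even and $0<\nu\le1$. Suppose an algorithm reads at most $n/4$ columns without seeing the labels, and then uses the labels to output $\widehat\alpha$. There is a problem of size $n$ in $\mathcal C(2,2,\nu)$ with $\|\alpha_*\|_2<1$ on which $\|\widehat\alpha-\alpha_*\|_2\ge\nu/16$ with probability at least $1/4$.*

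**Remark.** On the classes in (a), bound (8) is $O(k\log2k+s+s\nu)$, and Markov's inequality turns it into a fixed budget with success probability $3/4$. It is therefore optimal up to a constant when $s+s\nu\ge k\log2k$. Using Lemma 3 with a fixed $l$, the algorithm is also optimal up to a factor $O(l)$ when $s\nu\le k^{1-1/l}$. The problems in (b) are solved exactly by Theorem 1 with $O(1)$ expected landmarks, for every $n$.

## Conclusions

Repeated refinement recovers the exact kernel SVM solution from $O(k\log2k+s+s\lambda_{k+1}/(\lambda\mu+\gamma))$ Nyström landmarks in expectation, with no coherence assumption. In terms of these parameters, only the factor $\log2k$ can be improved. The procedure solves more linear SVMs than the two-step method, and our constant is large. We have not evaluated it experimentally.

## References

A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NIPS, 2015.

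J. Balcázar, Y. Dai, and O. Watanabe. A random sampling technique for training support vector machines. ALT, 2001.

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. Annals of Statistics, 2009.

A. Della Vecchia, E. De Vito, J. Mourtada, and L. Rosasco. The Nyström method for convex loss functions. JMLR, 2024. arXiv:2006.10016.

R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. Constructive Approximation, 2013.

S. Fine and K. Scheinberg. Efficient SVM training using low-rank kernel representations. JMLR, 2001.

M. A. Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863, 2026.

C.-J. Hsieh, S. Si, and I. S. Dhillon. Fast prediction for large-scale kernel machines. NIPS, 2014.

J. Lacotte and M. Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: sharp analysis and lower bounds. IEEE Transactions on Information Theory, 2022. arXiv:2012.07054.

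Z. Li, T. Yang, L. Zhang, and R. Jin. Fast and accurate refined Nyström based kernel SVM. AAAI, 2016.

N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. Electronic Journal of Statistics, 2013.

C. Musco and C. Musco. Recursive sampling for the Nyström method. NIPS, 2017.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.

S. Shalev-Shwartz, Y. Singer, and N. Srebro. Pegasos: primal estimated sub-gradient solver for SVM. ICML, 2007.

M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. Electronic Journal of Statistics, 2013.

M. Ullrich. Skeleton approximation in the Chebyshev norm and Hilbert numbers. arXiv:2612.08098, 2026.

C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. NIPS, 2001.

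L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. SIAM Journal on Optimization, 2013.

T. Yang, L. Zhang, R. Jin, and S. Zhu. Theory of dual-sparse regularized randomized reduction. ICML, 2015.

T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. IEEE Transactions on Information Theory, 2011. arXiv:1005.2249.

## Supplement

### Proof of Lemma 1

Optimality of $\alpha_*$ means that

$$\mathbf 1^\top\Delta\le\alpha_*^\top H\Delta\quad\text{for all }\alpha\in\Omega. \tag{9}$$

Expanding $F$ around $\alpha_*$ gives the first inequality. Taking $\alpha=0$ in (9) gives $\mathbf 1^\top\alpha_*\ge\alpha_*^\top H\alpha_*$. For the squared hinge loss the right side is at least $\|\alpha_*\|_1^2/(2n)$, so $\|\alpha_*\|_1\le2n$. For the hinge loss this bound is immediate.

Every $u$ in the cone defining $\gamma$ satisfies $u^\top Hu\ge\rho\|u\|_2^2$, because the cone is invariant under sign changes of the coordinates. The vector $\alpha_*$ lies in the cone. Put

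$$t=\frac{\max(0,\alpha_*^\top H\Delta)}{\alpha_*^\top H\alpha_*},\qquad u=\Delta-t\alpha_* .$$

Then $\mathbf 1^\top u\le\alpha_*^\top H\Delta-t\,\alpha_*^\top H\alpha_*\le0$. Since $u_{\mathcal S^c}=\alpha_{\mathcal S^c}\ge0$, it follows that $\|u_{\mathcal S^c}\|_1\le\|u_{\mathcal S}\|_1$, so $u$ lies in the cone too. By the choice of $t$, we have $t\,\alpha_*^\top Hu=0$. Hence

$$\Delta^\top H\Delta=u^\top Hu+t^2\alpha_*^\top H\alpha_*\ge\rho\big(\|u\|_2^2+\|t\alpha_*\|_2^2\big)\ge\tfrac\rho2\|\Delta\|_2^2.\qquad\square$$

### Proof of Proposition 1

If $\tau=0$, then $R=0$ and $\widetilde\alpha=\alpha_*$. Let $\tau>0$ and $\Delta=\widetilde\alpha-\alpha_*$. Adding the optimality conditions of (1) and (2) gives

$$\Delta^\top H\Delta\le\Delta^\top R\widetilde\alpha-\tau\mathbf 1^\top\Delta. \tag{10}$$

Subtract $\Delta^\top R\Delta$ from both sides. Since $H\succeq R$ and $\|R\alpha_*\|_\infty\le\tau/2$, we get $\mathbf 1^\top\Delta\le\frac12\|\Delta\|_1$. We also have

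$$\mathbf 1^\top\Delta=\|\widetilde\alpha\|_1-\|\alpha_*\|_1\ge\|\Delta_{\mathcal S^c}\|_1-\|\Delta_{\mathcal S}\|_1 .$$

Together these give $\|\widetilde\alpha\|_1\le3\|\alpha_*\|_1$ and $\|\Delta_{\mathcal S^c}\|_1\le3\|\Delta_{\mathcal S}\|_1$. In particular $\|R\widetilde\alpha\|_\infty\le3\tau/2$. By Lemma 1 and (10),

$$\tfrac\rho2\|\Delta\|_2^2\le\tfrac52\tau\|\Delta_{\mathcal S}\|_1+\tfrac12\tau\|\Delta_{\mathcal S^c}\|_1\le4\tau\sqrt s\,\|\Delta\|_2.\qquad\square$$

### Proof of Lemma 2

Write $g_*=g_j$ and drop the index $j$ elsewhere. Define

$$D(\alpha)=\widehat F(\alpha)-\widehat F(\alpha_*)+\langle g_*,\Xi\alpha-g_*\rangle .$$

This function is convex, vanishes at $\alpha_*$, and has the same gradient there as $F$. Thus $D\ge0$ on $\Omega$. Also

$$F(\alpha)-F(\alpha_*)=D(\alpha)+\tfrac12\|\Xi\alpha-g_*\|^2. \tag{11}$$

Consider one step, with solution $\alpha$ and $g=\Xi\alpha$. Comparing $\alpha$ with $\alpha_*$ in (5) gives

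$$D(\alpha)+\langle v-g_*,g-g_*\rangle\le2\theta(B-A). \tag{12}$$

If $B=0$, then $g_*=0$, and at the first step $v=0$. So (12) forces $D(\alpha)=A=0$. Then $g=0$, and $\alpha=\alpha_*$ by (11). This proves the last assertion.

**One step.** Let $\zeta$ be the increment of $G$, equal to zero if nothing is drawn. Conditionally on the past, $\mathbb E\zeta=\epsilon g$ and $\mathbb E\|\zeta\|^2\le\epsilon\theta A$. Since $\|g\|\le A$, the choice of $\epsilon$ gives

$$\mathbb E\|\zeta-\epsilon v\|^2\le\epsilon\theta A+\epsilon^2\|v\|(2A+\|v\|)\le\epsilon\theta(A+\|v\|).$$

Let $\Phi=\frac\sigma2\|v-g_*\|^2$, and mark values after the step by a prime. From $v'=v+(\zeta-\epsilon v)/\sigma'$ we get

$$\Phi'-\Phi=\frac\epsilon2\|v-g_*\|^2+\langle v-g_*,\zeta-\epsilon v\rangle+\frac{\|\zeta-\epsilon v\|^2}{2\sigma'} .$$

The middle term has conditional mean $\epsilon\langle v-g_*,g-g_*\rangle-\epsilon\|v-g_*\|^2$. Using (12) and $\sigma'\ge1$,

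$$\mathbb E\Phi'-\Phi\le-\epsilon D(\alpha)+2\epsilon\theta(B-A)+\tfrac12\epsilon\theta(A+\|v\|). \tag{13}$$

**The whole stage.** Truncate the stage after at most $t$ steps, and let $N^{(t)}$ count the draws in these steps. Throughout them $\|v\|\le\theta N^{(t)}$. Sums over these steps therefore satisfy

$$\sum\epsilon\le1,\qquad\mathbb E\sum\epsilon A=\theta\,\mathbb EN^{(t)},\qquad\sum\epsilon\|v\|\le\theta N^{(t)} .$$

Initially $\Phi=\frac12\|g_*\|^2$. Summing (13) gives

$$\mathbb E\Big[\Phi^{(t)}+\sum\epsilon D(\alpha)+\theta^2N^{(t)}\Big]\le\tfrac12\|g_*\|^2+2\theta B=\theta^2\Psi .$$

Every step except the last one of the stage has $\epsilon(2A+\|v\|)=\theta$. So the truncated stage has at most $1+3\mathbb EN^{(t)}\le1+3\Psi$ steps in expectation. Letting $t\to\infty$ proves the bound on the number of steps, and shows that the stage ends almost surely. At its end $\sigma=2$. Fatou's lemma and the convexity of $D$ now give

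$$\mathbb E\big[\|G/2-g_*\|^2+D(\bar\alpha)+\theta^2N\big]\le\theta^2\Psi. \tag{14}$$

The vector $G$ lies in the span of the landmarks $\mathcal L_{j+1}$, and $g_{j+1}$ is the component of $g_*$ orthogonal to that span. Hence $\|g_{j+1}\|\le\|G/2-g_*\|$, and (14) proves the first inequality of the lemma.

For the second, $W=G-\Xi\bar\alpha=\sum(\zeta-\epsilon g)$ is a sum of martingale differences, so $\mathbb E\|W\|^2\le\theta^2\mathbb EN$. We have $\Xi\bar\alpha-g_*=2(G/2-g_*)-W+g_*$. By the Cauchy–Schwarz inequality,

$$\|\Xi\bar\alpha-g_*\|^2\le7\big(\|G/2-g_*\|^2+\|W\|^2+\tfrac12\|g_*\|^2\big).$$

Combining this with (11), (14) and $\frac12\|g_*\|^2\le\theta^2\Psi$ gives $\mathbb E[F(\bar\alpha)-F(\alpha_*)]\le7\theta^2\Psi$. Lemma 1 completes the proof. $\square$

### Proof of Lemma 3

Let $m_0=(l+1)k$. If the residual vanishes within $m_0$ pivots, there is nothing to prove. Otherwise the principal submatrix of $Q$ on the pivots has a factorization $V\,\mathrm{diag}(d_1,\dots,d_{m_0})V^\top$ with $V$ unit lower triangular. Greedy pivoting ensures that $|V_{ij}|\le1$ and $d_1\ge\dots\ge d_{m_0}\ge\max_ir_i^2$.

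Let $\beta$ be the $(k+1)$-th largest eigenvalue of $VV^\top$. By interlacing, $\lambda_{k+1}/\lambda\ge d_{m_0}\beta$. The matrix $VV^\top$ has determinant one and trace at most $m_0^2$. Applying the AM–GM inequality to its $k$ largest eigenvalues gives $1\le(m_0^2/k)^k\beta^{lk}$. Thus $1/\beta\le(k(l+1)^2)^{1/l}\le4k^{1/l}$. $\square$

### Proof of Theorem 2

Every positive semidefinite $Q$ arises from a linear kernel, so it suffices to specify $Q$ or the feature vectors. We use random problems. By averaging, we may assume that the algorithm is deterministic.

**(a)** Take all labels equal to $1$. For $p\ge4$ and a pair $\{a,b\}\subset[p]$, let

$$H_{ab}=\tfrac12\big[\mathbf 1\mathbf 1^\top+(p-1)(I-\mathbf e_a\mathbf e_b^\top-\mathbf e_b\mathbf e_a^\top)\big].$$

It has eigenvalue $p-1$ on $\mathbf e_a-\mathbf e_b$, eigenvalue $(p-1)/2$ on zero-sum vectors supported outside the pair, and eigenvalues $1/2$ and $p-1$ on the remaining plane. Also $H_{ab}(\mathbf e_a+\mathbf e_b)=\mathbf 1$. Its diagonal is constant, and column $i\notin\{a,b\}$ equals $\frac12(\mathbf 1+(p-1)\mathbf e_i)$ whatever the pair is.

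Let $H$ be block diagonal with $q$ such blocks and independent uniform pairs, and put $Q=H-\mu I\succeq0$. For either loss, $\alpha_*$ is the indicator vector of the pairs, since the gradient vanishes there. We have $\|Q\|_2\le p-1$, and $\gamma\ge\lambda/2$ in the hinge case.

Some block receives at most $m/q$ reads in expectation. It receives more than $p/4$ reads with probability at most $4m/(qp)$. Fix the other blocks. Simulate the algorithm, answering each read in this block as if the index were outside the pair, until it stops or would exceed $p/4$ such reads. This determines a set $I$ with $|I|\le p/4$.

The pair meets $I$ with probability at most $1/2$. If it does not, the real run agrees with the simulation. If the simulation stops, its output is correct for at most one of the $\binom p2\ge6$ pairs. Therefore

$$\frac34\le\frac{4m}{qp}+\frac12+\frac16,\qquad\text{so}\qquad m\ge\frac{qp}{48}.$$

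For $k\ge4$, take $q=1$ and $p=k$. Then $\lambda_{k+1}=0$, and $m\ge k/48$. For $\nu\ge3$, take $q=\lfloor s/2\rfloor$ and $p=\lfloor\nu\rfloor+1$. Then $\lambda_1\le\nu\lambda$, and $m\ge s\nu/144$.

For the squared hinge loss and any $\nu>0$, let $Q$ consist of $\lfloor s/2\rfloor$ blocks $\frac\nu2\left(\begin{smallmatrix}1&\omega\\\omega&1\end{smallmatrix}\right)$ with independent uniform signs $\omega$. Both coordinates of $\alpha_*$ in a block equal $2/(1+\nu(1+\omega))$. If $m<\lfloor s/2\rfloor$, some block is unread, and the success probability is at most $1/2$. So $m\ge\lfloor s/2\rfloor$.

In every case of (a), the largest applicable bound is at least $c(k+s+s\nu)$.

**(b)** Let $p=n/2$ and $L=4/\sin(\pi/p)$. For $j\in[p]$, let $u_j=(\cos(\pi j/p),\sin(\pi j/p))$, let $u_j^\perp$ be its rotation by a right angle, and let $\omega_j$ be an independent uniform sign. After division by $\sqrt{\lambda n}$, the feature vectors of pair $j$ are

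$$\big(u_j+Lu_j^\perp,\ \sqrt{\nu/2}\,\mathbf e_j\big),\qquad\big(u_j-Lu_j^\perp,\ \omega_j\sqrt{\nu/2}\,\mathbf e_j\big)\qquad\text{in }\mathbb R^2\times\mathbb R^p .$$

Their Gram matrix is the sum of a matrix of rank two and a matrix of norm $\nu$. Hence $\lambda_3\le\nu\lambda$.

Choose $h\in[p]$ uniformly. Label each point by the sign of the inner product of its first component with $u_h$. This inner product equals $1$ on pair $h$ and has absolute value at least $3$ elsewhere. Consider the vector equal to

$$b=\frac2{5+(1+\omega_h)\nu}\in\Big[\frac27,\frac25\Big]$$

on pair $h$ and zero elsewhere. There the gradient of $F$ vanishes on pair $h$ and is at least $6b-1>0$ in every other coordinate. So this vector is $\alpha_*$. Its two possible values are at distance $4\sqrt2\,\nu/(5(5+2\nu))>\nu/8$.

The columns read are independent of $h$, so they miss pair $h$ with probability at least $1/2$. In that event $\omega_h$ remains uniform given the diagonal, the columns read and the labels. The output is then at distance at least $\nu/16$ from $\alpha_*$ with conditional probability at least $1/2$. $\square$

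### Sparse eigenvalues do not suffice for (4)

Take the hinge loss, the linear kernel, $\lambda=1/n$ and all labels equal to $1$. Let $\mathbf x_i=(1,u_i)\in\mathbb R^{33}$, where $u_2=-u_1$ and $u_1,u_3,\dots,u_n$ are independent uniform unit vectors. The minimizers of (1) are the probability vectors $\alpha$ with $\sum_i\alpha_iu_i=0$. One of them is $\alpha_*=(\frac12,\frac12,0,\dots,0)$, with $s=2$.

Almost surely any 32 of the points are linearly independent, so the smallest eigenvalue over $16s$-sparse vectors is positive. Take $k=33$ and $m=n-32$. Then $\lambda_{k+1}=0$. The coherence in (3) is defined over principal submatrices of size $m+16s=n$, so it is that of $K$, which tends to one by the law of large numbers.

For large $n$, therefore, (3) holds under the sparse reading, $\widehat K=K$, and $\tau=0$ is allowed. Bound (4) would force every solution of (2) to equal $\alpha_*$. But for large $n$ the origin also lies in the convex hull of $u_3,\dots,u_n$, which gives a different solution.
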